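\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nm}[1]{\|#1\|_{\M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prox}{\mathrm{Prox}}

\title{Sharp Convergence Rates of the Preconditioned Proximal Point Algorithm for Exclusive Lasso Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Yuan, Sun and Toh solve exclusive lasso models by a preconditioned proximal point algorithm whose subproblems are stopped by duality gap tests. They prove superlinear convergence when the proximal parameters $\sigma_k$ tend to infinity and the relative tolerances $\delta_k$ are summable. We show that the tolerances may be unbounded. Every run on every exclusive lasso model with a locally strongly convex loss converges Q-superlinearly if and only if $\sigma_k\to\infty$ and $\delta_k^2/\sigma_k\to0$. The starting point is arbitrary, and neither uniqueness nor strict complementarity is assumed. The eventual contraction factor is at most $\kappa/\sigma_k+\delta_k\sqrt{\kappa/\sigma_k}$ for any $\kappa$ above the local error bound modulus, and both coefficients are optimal. We also determine the exact linear rate for bounded $\sigma_k$, and we strictly improve the known global factor for general convex models.
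\end{abstract}

\noindent\textbf{AMS classification:} 90C25; 65K05; 49J53

\section{Introduction}

Let $A\in\R^{m\times n}$ be a feature matrix. This paper concerns the regularized learning problem
\begin{equation}\label{eq:model}
\min_{x\in\R^n}\ \big\{f(x):=h(Ax)-\ip{c}{x}+\lambda p(x)\big\}.
\end{equation}
The loss $h:\R^m\to\R$ is convex and of class $C^2$, the regularizer $p$ is closed, proper and convex, $c\in\R^n$ and $\lambda>0$. The solution set $\Omega$ is assumed nonempty and compact. Our main example is the weighted exclusive lasso regularizer \cite{Kow,ZJH},
\begin{equation}\label{eq:el}
p(x)=\sum_{j=1}^l\Big(\sum_{i\in g_j}w_i|x_i|\Big)^2,
\end{equation}
where $g_1,\dots,g_l$ partition the features and all $w_i>0$. It makes the features of each group compete with one another.

Lin, Yuan, Sun and Toh \cite{LYST} solve \eqref{eq:model} by a preconditioned proximal point algorithm (PPA) in the metric $\M=I_n+\tau A^TA$, with parameters $\sigma_k\uparrow\sigma_\infty\le\infty$. A Newton method is applied to the dual of each subproblem until the duality gap passes an absolute test and a relative test. The tolerances $\epsilon_k$ and $\delta_k<1$ of the two tests are summable. Under an error bound with constant $\kappa_0$, their main theorem \cite[Theorem 2.1]{LYST} shows that iteration $k$ multiplies the $\M$-distance to $\Omega$ by at most
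\begin{equation}\label{eq:old}
\mu_k^{\rm old}=\frac{1}{1-\delta_k}\Big(\delta_k+\frac{(1+\delta_k)\kappa}{\sqrt{\sigma_k^2+\kappa^2}}\Big),\qquad \kappa=\kappa_0\lambda_{\max}(\M).
\end{equation}
The inner iterations account for most of the computation, so it is useful to know how much accuracy they must deliver.

The factor \eqref{eq:old} comes from the theory of monotone operators \cite{Roc76,Luq,LST}. For such operators its limit $\kappa/\sqrt{\sigma_\infty^2+\kappa^2}$ is tight; see \cite{GY}. Later refinements \cite{Roc21,Roc23,LRS} replace $\kappa$ by a local modulus, but keep this expression and the summable tolerances. For convex functions, rates under growth conditions are given in \cite{LDZ}, and the tight rate of the exact PPA under the Polyak--{\L}ojasiewicz inequality is given in \cite{CCSW}. Fixed relative tolerances are used in \cite{SS} with a correction step, in the worst-case analyses of \cite{BTB}, and in the linear convergence theorem of \cite{Deng}.

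Two earlier results are closest to ours. Tomioka, Suzuki and Sugiyama \cite{TSS} treat $\tau=0$ with a gradient test that implies the relative gap test with $\delta_k=1$. Under quadratic growth they obtain a global factor of order $\sigma_k^{-1/2}$ for the distance to $\Omega$. Fern\'andez and Solodov \cite{FS} and Hang and Sarabi \cite{HS} prove superlinear convergence of augmented Lagrangian methods with nonunique multipliers, allowing inner residuals that are little-$o$ of the KKT residual. This is the same scale of inexactness as ours. Their theorems are local, impose a localization condition on the steps, and do not identify the optimal factor.

Our contributions are the following. The iteration of \cite{LYST} is unchanged, except that the absolute test is dropped.
\begin{enumerate}
\item For exclusive lasso models with a locally strongly convex loss, every run converges Q-superlinearly if $\sigma_k\to\infty$ and $\delta_k=o(\sqrt{\sigma_k})$. For any $\kappa$ above the local error bound modulus $\kappa_*$, the factor is eventually at most $\kappa/\sigma_k+\delta_k\sqrt{\kappa/\sigma_k}$ (Theorem \ref{thm:main}). The same holds for bounded runs with any piecewise linear-quadratic regularizer.
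\item Under the hypotheses of \cite[Theorem 2.1(2)]{LYST}, we replace \eqref{eq:old} by a factor $\mu_k$ with $\mu_k^{-2}\ge(\mu_k^{\rm old})^{-2}+\sigma_k/\kappa$ (Theorem \ref{thm:global}). For the models in item 1, the limiting factor improves to $\kappa_*/(\kappa_*+\sigma_\infty)$. This is the exact local one-step factor of each such model (Theorem \ref{thm:linear}).
\item The two conditions in item 1 are necessary, and the two coefficients are optimal (Proposition \ref{prop:example}). The condition on $\delta_k$ is even necessary on each individual exclusive lasso model with $c=0$ and a nonzero solution (Theorem \ref{thm:necessary}).
\end{enumerate}

Section \ref{sec:ppa} recalls the algorithm and proves the global estimates. Section \ref{sec:plq} treats piecewise linear-quadratic regularizers and contains the main theorem. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} concludes.

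\medskip
\noindent\textbf{Notation and preliminaries:} Fix $\tau>0$ and write $\ip{x}{y}_\M=\ip{x}{\M y}$, with norm $\nm{\cdot}$. We put $q=\lambda p$, $\bar f=\min f$ and $\partial_\M f=\M^{-1}\partial f$. The $\M$-distance from $x$ to $\Omega$ is $d(x)$, and the $\M$-diameter of $\Omega$ is $D$. For $R\in(0,\infty]$ let $U_R=\{x: d(x)\le R\}$. A \emph{region} is a set $U_R$ or a sublevel set of $f$. Sublevel sets are bounded because $\Omega$ is compact. Convexity gives
\begin{equation}\label{eq:convex}
f(x)-\bar f\le\nm{v}\,d(x)\qquad\text{for } v\in\partial_\M f(x).
\end{equation}

We use the following facts on subgradient flows \cite{Bre,Bru}. For $x\in\operatorname{dom}f$ there is a curve $\gamma$ on $[0,\infty)$ with $\gamma(0)=x$ such that $\gamma$ and $f\circ\gamma$ are absolutely continuous on bounded intervals, and
\[
-\gamma'\in\partial_\M f(\gamma),\qquad (f\circ\gamma)'=-\nm{\gamma'}^2\qquad\text{almost everywhere}.
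\]
Both $d(\gamma(t))$ and $f(\gamma(t))-\bar f$ decrease to zero. In particular, $\gamma$ stays in every region that contains $x$.

\section{The preconditioned PPA with a single stopping criterion}\label{sec:ppa}

\subsection{The algorithmic framework}

Given $x^k$ and $\sigma_k>0$, let $H_k(y)=h(y)+\frac{\tau}{2\sigma_k}\|y-Ax^k\|^2$. The primal and dual objectives of the $k$th subproblem are
\begin{align*}
f_k(x)&=f(x)+\frac1{2\sigma_k}\nm{x-x^k}^2,\\
\psi_k(u)&=\min_{x,y}\Big\{H_k(y)-\ip cx+q(x)+\frac1{2\sigma_k}\|x-x^k\|^2+\ip{u}{Ax-y}\Big\}.
\end{align*}
We denote the minimizer of $f_k$ by $P_{\sigma_k}(x^k)$.

\begin{algorithm}[H]
\caption{The preconditioned PPA of \cite{LYST} with the relative test only}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^n$, $\tau>0$, and arbitrary sequences $\sigma_k>0$, $\delta_k\ge0$.
\FOR{$k=0,1,\dots$}
\STATE Find $u^{k+1}$ such that $x^{k+1}:=\Prox_{\sigma_kq}(x^k+\sigma_kc-\sigma_kA^Tu^{k+1})$ satisfies
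\begin{equation}\label{eq:B}\tag{B}
f_k(x^{k+1})-\psi_k(u^{k+1})\le\frac{\delta_k^2}{2\sigma_k}\nm{x^{k+1}-x^k}^2 .
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{run} is any sequence that Algorithm \ref{alg} can generate. Throughout we write
\[
d_k=d(x^k),\qquad W_k=\nm{x^{k+1}-x^k}.
\]
The point $x^{k+1}$ attains the minimum over $x$ in $\psi_k(u^{k+1})$. Hence the duality gap is
\begin{equation}\label{eq:gap}
f_k(x^{k+1})-\psi_k(u^{k+1})=\varphi_k(Ax^{k+1})-\min\varphi_k,\qquad \varphi_k(y):=H_k(y)-\ip{u^{k+1}}{y}.
\end{equation}
The choice $u^{k+1}=\nabla H_k(AP_{\sigma_k}(x^k))$ gives $x^{k+1}=P_{\sigma_k}(x^k)$ and a zero gap, so \eqref{eq:B} can always be met.

\subsection{Error bound conditions for approximate subgradients}

Let $U$ be a region and $\kappa>0$. We consider the error bound condition and the Polyak--{\L}ojasiewicz inequality:
\begin{align}
d(x)&\le\kappa\nm v &&\text{for all }x\in U,\ v\in\partial_\M f(x),\tag{EB}\label{eq:EB}\\
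f(x)-\bar f&\le\tfrac\kappa2\nm v^2 &&\text{for all }x\in U,\ v\in\partial_\M f(x).\tag{PL}\label{eq:PL}
\end{align}
By \eqref{eq:convex}, \eqref{eq:EB} with constant $\kappa$ implies \eqref{eq:PL} with constant $2\kappa$. The next proposition extends both conditions to approximate subgradients without loss in $\kappa$. For $v=0$ it is the known passage to quadratic growth, and we borrow the use of flows from that setting \cite{BNPS}.

\begin{proposition}\label{prop:eps}
Let $x\in U\cap\operatorname{dom}f$. Suppose that $v\in\R^n$ and $\varepsilon\ge0$ satisfy $f(z)\ge f(x)+\ip{v}{z-x}_\M-\varepsilon$ for all $z$. Put $r(x)=\sqrt{2\kappa(f(x)-\bar f)}$.
\begin{enumerate}
\item If \eqref{eq:EB} holds, then $d(x)\le\kappa\nm v+\sqrt{2\kappa\varepsilon}$.
\item If \eqref{eq:PL} holds, then $r(x)\le\kappa\nm v+\sqrt{2\kappa\varepsilon}$.
\end{enumerate}
In both cases $d\le r$ on $U$.
\end{proposition}

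\begin{proof}
Let $\gamma$ be the flow from $x$. Set $e=d\circ\gamma$ in case 1 and $e=r\circ\gamma$ in case 2, and let $b=\kappa\nm v$. We may assume $e(0)>b$. Take $b'\in(b,e(0))$ and let $T$ be the first time at which $e=b'$. On $[0,T]$ the function $e$ is absolutely continuous, and $\nm{\gamma'}\ge e/\kappa$ almost everywhere. We claim that
\[
\nm{\gamma'}^2-\nm v\nm{\gamma'}\ge -e'(e-b)/\kappa\qquad\text{almost everywhere on }[0,T].
\]
In case 1 this follows from $\nm{\gamma'}\ge-e'$ and $\nm{\gamma'}-\nm v\ge(e-b)/\kappa$. In case 2 the left side is at least $\nm{\gamma'}^2(1-b/e)$, and $\nm{\gamma'}^2=-ee'/\kappa$. Integration gives
\[
\varepsilon\ge f(x)-f(\gamma(T))+\ip{v}{\gamma(T)-x}_\M\ge\frac{(e(0)-b)^2-(b'-b)^2}{2\kappa}.
\]
Letting $b'\downarrow b$ proves both inequalities.

In case 1, the choice $v=0$, $\varepsilon=f(x)-\bar f$ gives $d(x)\le r(x)$. In case 2 we have $-e'=\kappa\nm{\gamma'}^2/e\ge\nm{\gamma'}$ while $e>0$. Thus $\gamma$ has length at most $r(x)$, and again $d(x)\le r(x)$.
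\end{proof}

\subsection{Global convergence rates}

For $s>0$ and $\delta\ge0$, put $a=\sqrt{1+s}$ and define
\[
\beta(s,\delta)=\frac{1+\delta a}{s},\qquad
\rho(s,\delta)=\frac{\beta}{1+\beta}=\frac{1+\delta a}{a(a+\delta)}.
\]
For $\delta\le1$ and for $1<\delta<a$, respectively, define
\[
\mu(s,\delta)=\Big(s+\max\big\{(1-\delta)(1+\beta^{-2}),\,(1-\delta^2)\beta^{-2}\big\}\Big)^{-1/2},\qquad
\hat\rho(s,\delta)=\frac{\delta a-1}{a(a-\delta)}.
\]
Since $(1+\delta a)^2+(1-\delta^2)s=(a+\delta)^2$, we have
\begin{equation}\label{eq:identity}
s+(1-\delta^2)\beta^{-2}=\frac{s}{a^2\rho^2}.
\end{equation}

\begin{theorem}\label{thm:global}
Consider a run of Algorithm \ref{alg}. Let $U$ be a region containing $x^k$ and $x^{k+1}$, and put $s_k=\sigma_k/\kappa$.
\begin{enumerate}
\item If \eqref{eq:EB} holds, then $d_{k+1}\le\beta(s_k,\delta_k)W_k$ for every value of $\delta_k$.
\item If \eqref{eq:EB} holds and $\delta_k\le1$, then $d_{k+1}\le\mu(s_k,\delta_k)d_k$.
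\item If \eqref{eq:PL} holds and $\delta_k\le1$, then
\begin{equation}\label{eq:frate}
f(x^{k+1})-\bar f\le\rho(s_k,\delta_k)^2\,(f(x^k)-\bar f).
\end{equation}
If \eqref{eq:PL} holds, $\Omega$ is a singleton and $1<\delta_k<\sqrt{1+s_k}$, the same is true with $\hat\rho$ in place of $\rho$.
\item Suppose that \eqref{eq:EB} holds on $\{f\le f(x^1)\}$, that $\inf_k\sigma_k>0$, and that all $\delta_k\le1$. Then $d_k\to0$ R-linearly. If $\sup_k\delta_k<1$, then $x^k$ converges R-linearly to a point of $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
We omit the index of $\sigma_k,\delta_k,s_k$ and $W_k$. Let
\[
P=P_\sigma(x^k),\qquad v=(x^k-P)/\sigma\in\partial_\M f(P),\qquad
\varepsilon=f(x^{k+1})-f(P)-\ip{v}{x^{k+1}-P}_\M.
\]
The pair $(v,\varepsilon)$ satisfies the hypothesis of Proposition \ref{prop:eps} at $x^{k+1}$. Expanding the squares, and using \eqref{eq:B} with weak duality, we get
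\begin{equation}\label{eq:split}
2\sigma\varepsilon+\nm{x^{k+1}-P}^2=2\sigma\big(f_k(x^{k+1})-f_k(P)\big)\le\delta^2W^2.
\end{equation}
The triangle and Cauchy--Schwarz inequalities now give
\begin{equation}\label{eq:post}
s\big(\kappa\nm v+\sqrt{2\kappa\varepsilon}\big)\le W+\nm{x^{k+1}-P}+\sqrt{s}\sqrt{2\sigma\varepsilon}\le(1+\delta a)W.
\end{equation}
With Proposition \ref{prop:eps}, this proves part 1.

For part 2, let $z\in\Omega$ satisfy $\nm{x^k-z}=d_k$. Strong convexity gives $f_k(z)\ge f_k(P)+\nm{z-P}^2/(2\sigma)$. By \eqref{eq:split},
\begin{equation}\label{eq:three}
d_k^2\ge2\sigma(f(x^{k+1})-\bar f)+(1-\delta^2)W^2+\nm{z-P}^2.
\end{equation}
The first term on the right is at least $sd_{k+1}^2$, by Proposition \ref{prop:eps}. We claim that the other two sum to at least $(1-\delta)(W^2+d_{k+1}^2)$. If $d_{k+1}\ge\delta W$, then $\nm{z-P}\ge d_{k+1}-\delta W\ge0$ by \eqref{eq:split}, so the sum is at least $W^2+d_{k+1}^2-2\delta Wd_{k+1}$. Otherwise $d_{k+1}^2\le\delta W^2$, and the term $(1-\delta^2)W^2$ alone suffices. This proves the claim. The sum is also at least $(1-\delta^2)W^2$. Inserting $W\ge d_{k+1}/\beta$ into these two bounds proves part 2.

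For part 3 we may assume $f(x^k)<\infty$. Put $r_0=r(x^k)$ and $r_1=r(x^{k+1})$. Proposition \ref{prop:eps} applies at $x^k$ with the same $v$ and with $\varepsilon_0=f(x^k)-f(P)-\sigma\nm v^2$. Therefore
\[
r_0^2\le\Big(\frac{\kappa^2}{\sigma}+\kappa\Big)\big(\sigma\nm v^2+2\varepsilon_0\big)
=2\kappa\Big(1+\frac1s\Big)\big(f(x^k)-f_k(P)\big).
\]
This is equivalent to $f_k(P)-\bar f\le(f(x^k)-\bar f)/a^2$. Combining it with \eqref{eq:split} yields
\begin{equation}\label{eq:r}
sr_1^2+(1-\delta^2)W^2\le sr_0^2/a^2.
\end{equation}
By \eqref{eq:post} and Proposition \ref{prop:eps}, $W\ge r_1/\beta$. If $\delta\le1$, then \eqref{eq:r} and \eqref{eq:identity} give $r_1\le\rho r_0$. If $\delta>1$ and $\Omega$ is a singleton, we use $W\le d_k+d_{k+1}\le r_0+r_1$ instead. Then \eqref{eq:r} implies $(ar_1+r_0/a)^2\le\delta^2(r_0+r_1)^2$, and so $r_1\le\hat\rho r_0$.

For part 4, \eqref{eq:split} with $\delta\le1$ shows that $f(x^{k+1})\le f_k(P)\le f(x^k)$. Part 3 therefore applies for $k\ge1$ with constant $2\kappa$. Since $\rho(s,\delta)\le\rho(s,1)=(1+s)^{-1/2}$, both $f(x^k)-\bar f$ and $d_k$ decay geometrically. Finally, \eqref{eq:three} gives $(1-\delta_k^2)W_k^2\le d_k^2$. So $W_k$ also decays geometrically when $\sup_k\delta_k<1$.
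\end{proof}

\begin{remark}\label{rem:compare}
Part 2 strictly improves \eqref{eq:old} under the hypotheses of \cite{LYST}. The absolute test used there keeps the iterates in $U_R$ with $R=d_0+\sum_k\epsilon_k$. The error bound assumed there implies \eqref{eq:EB} on $U_R$ with $\kappa=\kappa_0\lambda_{\max}(\M)$. Put $b=\sqrt{1+s^2}$, so that $\mu^{\rm old}=(1+\delta+\delta b)/((1-\delta)b)$. Since $a\le1+b$,
\[
(1-\delta)(1+\beta^{-2})\ge\frac{(1-\delta)b^2}{(1+\delta a)^2}\ge(\mu^{\rm old})^{-2},
\qquad\text{and hence}\qquad \mu^{-2}\ge(\mu^{\rm old})^{-2}+s.
\]
For fixed $\delta\in(0,1)$ and $s\to\infty$, we have $\mu^{\rm old}\to\delta/(1-\delta)$, whereas $\mu\sim\delta/\sqrt s$.
\end{remark}

\section{Asymptotic convergence rates for exclusive lasso models}\label{sec:plq}

In this section we work with the class of models for which \cite{LYST} verifies the error bound. It includes linear and logistic regression with the regularizer \eqref{eq:el}.

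\begin{assumption}\label{ass}
The function $p$ is piecewise linear-quadratic, and $h$ is strongly convex on every compact convex set.
\end{assumption}

Since $h$ is strictly convex, $Ax$ has a constant value $\bar y$ on $\Omega$. Put $\bar u=\nabla h(\bar y)$ and $\bar\xi=c-A^T\bar u$. Then
\[
\Omega=\{z: Az=\bar y,\ \bar\xi\in\partial q(z)\}.
\]

\subsection{Error bound conditions for piecewise linear-quadratic regularizers}

The first assertion below is Robinson's argument for polyhedral multifunctions \cite{Rob}. We need two further properties of the point that it produces.

\begin{proposition}\label{prop:poly}
Under Assumption \ref{ass}, there are $C_0,\theta_0>0$ with the following property. If $\xi\in\partial q(x)$ and $\theta:=\|Ax-\bar y\|+\|\xi-\bar\xi\|\le\theta_0$, then some $\hat z\in\Omega$ satisfies
\begin{align}
\|x-\hat z\|&\le C_0\theta,\label{eq:hoff}\\
\ip{\xi-\bar\xi}{z-\hat z}&\le0\qquad\text{for all }z\in\Omega,\label{eq:normal}\\
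q(x)-q(\hat z)&=\tfrac12\ip{\xi+\bar\xi}{x-\hat z}.\label{eq:trap}
\end{align}
\end{proposition}

\begin{proof}
The graph of $\partial q$ is a finite union of convex polyhedra $G_i$ \cite[Proposition 12.30]{RW}. Their images under $(x,\xi)\mapsto(Ax,\xi)$ are closed. So, for small $\theta_0$, any $G_i$ containing our pair $(x,\xi)$ has $(\bar y,\bar\xi)$ in its image. By Hoffman's bound \cite{Hof}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. It provides $(\hat z,\bar\xi)\in G_i$ with $A\hat z=\bar y$ and \eqref{eq:hoff}. In particular $\hat z\in\Omega$.

Since $G_i$ is convex,
\begin{equation}\label{eq:segment}
\bar\xi+t(\xi-\bar\xi)\in\partial q\big(\hat z+t(x-\hat z)\big),\qquad 0\le t\le1.
\end{equation}
Let $z\in\Omega$, so that $\bar\xi\in\partial q(z)$. For $t>0$, monotonicity gives $\ip{\xi-\bar\xi}{\hat z+t(x-\hat z)-z}\ge0$. Letting $t\downarrow0$ proves \eqref{eq:normal}. Integrating \eqref{eq:segment} along the segment proves \eqref{eq:trap}.
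\end{proof}

The \emph{local modulus} $\kappa_*$ is the infimum of all $\kappa$ for which \eqref{eq:EB} holds on some $U_R$. For finite $R$, part 1 of the next proposition is known \cite{ZS,LYST}; we include its short proof.

\begin{proposition}\label{prop:local}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item For every finite $R$, \eqref{eq:EB} holds on $U_R$ with some constant. For the regularizer \eqref{eq:el}, this is also true for $R=\infty$.
\item For every $\kappa>\kappa_*$ there is $R>0$ such that \eqref{eq:EB} and \eqref{eq:PL} both hold on $U_R$ with constant $\kappa$, and
\begin{equation}\label{eq:secant}
\ip{v}{x-z}_\M\ge d(x)^2/\kappa\qquad\text{if } x\in U_R,\ z\in\Omega,\ v\in\partial_\M f(x),\ \nm v\le R.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v\in\partial_\M f(x)$ and $g=\M v$. Then $\xi:=g+c-A^T\nabla h(Ax)\in\partial q(x)$, and
\begin{equation}\label{eq:xi}
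g=(\xi-\bar\xi)+A^T(\nabla h(Ax)-\bar u).
\end{equation}
Thus Proposition \ref{prop:poly} applies whenever $d(x)\le R_0$ and $\nm v\le R_0$, for some fixed $R_0>0$.

For such pairs, \eqref{eq:hoff} gives $\|x-\hat z\|=O(\|Ax-\bar y\|+\|g\|)$. By \eqref{eq:xi}, monotonicity and local strong convexity, $\|Ax-\bar y\|^2=O(\|g\|\|x-\hat z\|)$. Together these give $\|x-\hat z\|=O(\|g\|)$. Pairs with $d(x)\le R_0<\nm v$ satisfy $d(x)\le\nm v$. Hence \eqref{eq:EB} holds on $U_{R_0}$. Where $R_0\le d(x)\le R$, the function $f-\bar f$ is bounded away from zero by compactness, and so is $\nm v$ by \eqref{eq:convex}. This proves \eqref{eq:EB} on $U_R$.

The regularizer \eqref{eq:el} satisfies $p(x)\ge(\min_iw_i)^2\|x\|^2$, and $h$ has an affine minorant. So $(f(x)-\bar f)/d(x)^2$ is bounded away from zero outside some $U_R$. By \eqref{eq:convex}, \eqref{eq:EB} then holds on $\R^n$.

For part 2, fix $\kappa'\in(\kappa_*,\kappa)$, and let $d(x)\le R_0$ and $\nm v\le R_0$. Since $h$ is $C^2$,
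\[
h(Ax)-h(\bar y)=\tfrac12\ip{\nabla h(Ax)+\bar u}{Ax-\bar y}+o(d(x)^2)\qquad\text{as }d(x)\to0.
\]
Add \eqref{eq:trap} and use $\bar\xi+A^T\bar u=c$. For all $z\in\Omega$ we obtain
\[
2(f(x)-\bar f)=\ip{g}{x-\hat z}+o(d(x)^2)\le\ip{g}{x-z}+o(d(x)^2).
\]
The inequality follows from \eqref{eq:normal}, \eqref{eq:xi} and $A(z-\hat z)=0$. The remainder depends only on $x$. Near $\Omega$, \eqref{eq:EB} holds with $\kappa'$, so $d(x)^2\le2\kappa'(f(x)-\bar f)$ and the remainder can be absorbed. For small $d(x)$ this gives
\[
\frac{d(x)^2}{\kappa'}\le2(f(x)-\bar f)\le\frac{\kappa}{\kappa'}\ip{v}{x-z}_\M.
\]
The outer terms give \eqref{eq:secant}. If $z$ is nearest to $x$, the last term is at most $(\kappa/\kappa')\nm v\,d(x)\le\kappa\nm v^2$. This is \eqref{eq:PL} for $\nm v\le R_0$. For $\nm v>R_0$, \eqref{eq:PL} follows from \eqref{eq:convex} once $d(x)\le\kappa R_0/2$.
\end{proof}

\subsection{Superlinear convergence with unbounded tolerances}

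Theorem \ref{thm:global}(1) bounds $d_{k+1}$ by the step length $W_k$ for every $\delta_k$. It remains to bound $W_k$ by $d_k$. For $\delta_k\ge1$ the primal estimate \eqref{eq:split} cannot do this, because it allows a jump between any two points of $\Omega$. The dual information rules out such jumps: the step turns out to be exactly normal to $\Omega$ at a point close to $x^{k+1}$. Define
\[
\eta_k=\frac1{\sigma_k}+\frac{\delta_k}{\sqrt{\sigma_k}}.
\]
If $\eta_k\le1$, then $\sigma_k\ge1$ and
\begin{equation}\label{eq:beta}
\beta(\sigma_k/\kappa,\delta_k)=\frac{\kappa}{\sigma_k}+\delta_k\sqrt{\frac{\kappa}{\sigma_k}}\sqrt{1+\frac{\kappa}{\sigma_k}}\le(1+\kappa)\eta_k.
\end{equation}

\begin{proposition}\label{prop:drift}
Under Assumption \ref{ass}, there are $C>0$ and $\hat\eta\in(0,1]$, depending only on the model and $\tau$, with the following property. If $x^k,x^{k+1}\in U_1$ and $\eta_k\le\hat\eta$, then
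\[
d_{k+1}+\|u^{k+1}-\bar u\|+|W_k-d_k|\le C\eta_kW_k.
\]
\end{proposition}

\begin{proof}
All implied constants below depend only on the model and $\tau$. We have $W_k\le D+2$. Theorem \ref{thm:global}(1), Proposition \ref{prop:local}(1) and \eqref{eq:beta} give $d_{k+1}=O(\eta_kW_k)$. Hence also $\|Ax^{k+1}-\bar y\|=O(\eta_kW_k)$.

Next we bound the dual error. Since $\sigma_k\ge1$, the gradient of $\varphi_k$ has a Lipschitz constant $L$ on the unit ball around $Ax^{k+1}$, with $L$ depending only on the model and $\tau$. Let $t=\|\nabla\varphi_k(Ax^{k+1})\|$. A step of length $\min\{1,t/L\}$ from $Ax^{k+1}$ along the negative gradient lowers $\varphi_k$ by at least $\min\{L^2,t^2\}/(2L)$. By \eqref{eq:gap} and \eqref{eq:B},
\[
\min\{L^2,t^2\}\le L\eta_k^2W_k^2.
\]
Choose $\hat\eta$ with $\hat\eta^2(D+2)^2<L$. Then $t\le\sqrt L\,\eta_kW_k$. Since
\[
\nabla\varphi_k(Ax^{k+1})=\nabla h(Ax^{k+1})+\frac{\tau}{\sigma_k}A(x^{k+1}-x^k)-u^{k+1},
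\]
we conclude that $\|u^{k+1}-\bar u\|=O(\eta_kW_k)$.

By the definition of $x^{k+1}$, the vector $\xi=c-A^Tu^{k+1}+(x^k-x^{k+1})/\sigma_k$ belongs to $\partial q(x^{k+1})$. It satisfies
\begin{equation}\label{eq:step}
(x^k-x^{k+1})/\sigma_k=(\xi-\bar\xi)+A^T(u^{k+1}-\bar u).
\end{equation}
Thus $\|\xi-\bar\xi\|=O(\eta_kW_k)$. After reducing $\hat\eta$, we can apply Proposition \ref{prop:poly} to $(x^{k+1},\xi)$. It gives $\hat z\in\Omega$ with $\nm{x^{k+1}-\hat z}=O(\eta_kW_k)$.

For $z\in\Omega$ we have $A(z-\hat z)=0$. So \eqref{eq:step} and \eqref{eq:normal} yield
\[
\ip{x^k-x^{k+1}}{z-\hat z}_\M=\ip{x^k-x^{k+1}}{z-\hat z}=\sigma_k\ip{\xi-\bar\xi}{z-\hat z}\le0.
\]
Therefore $\hat z$ is the $\M$-projection of $\hat z+x^k-x^{k+1}$ onto $\Omega$, and $d(\hat z+x^k-x^{k+1})=W_k$. Since $d$ is $1$-Lipschitz in $\nm{\cdot}$, we get $|W_k-d_k|\le\nm{\hat z-x^{k+1}}=O(\eta_kW_k)$.
\end{proof}

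We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Put $R=\infty$ if $p$ is the exclusive lasso regularizer \eqref{eq:el}; otherwise fix any finite $R>0$. There is $\bar\eta>0$, depending only on the model, $\tau$ and $R$, such that every run of Algorithm \ref{alg} contained in $U_R$ has the following properties.
\begin{enumerate}
\item If $\limsup_k\eta_k<\bar\eta$, then $x^k$ converges to some $x^*\in\Omega$ and $u^k\to\bar u$. For all large $k$, $\nm{x^{k+1}-x^*}\le\frac12\nm{x^k-x^*}$.
\item If $\sigma_k\to\infty$ and $\delta_k^2/\sigma_k\to0$, the convergence is Q-superlinear. For every $\kappa>\kappa_*$ and all large $k$,
\begin{equation}\label{eq:main}
\nm{x^{k+1}-x^*}\le\Big(\frac{\kappa}{\sigma_k}+\delta_k\sqrt{\frac{\kappa}{\sigma_k}}\Big)\nm{x^k-x^*},
\end{equation}
and the same inequality holds between $d_{k+1}$ and $d_k$.
\end{enumerate}
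\end{theorem}

\begin{proof}
By Proposition \ref{prop:local}(1), \eqref{eq:EB} holds on $U_R$ with some constant $\kappa_R$. Put $b=(1+\kappa_R)\bar\eta$, and choose $\bar\eta\le\hat\eta$ so small that $b\le1/3$, $3bD<1$ and $C\bar\eta\le1/5$.

For large $k$, Theorem \ref{thm:global}(1) and \eqref{eq:beta} give
\[
d_{k+1}\le bW_k\le b(d_k+d_{k+1}+D).
\]
Thus $d_{k+1}\le\frac12d_k+\frac32bD$, and $\limsup_kd_k\le3bD<1$. So Proposition \ref{prop:drift} applies for all large $k$, and it gives
\begin{equation}\label{eq:W}
\tfrac45W_{k+1}\le d_{k+1}\le C\eta_kW_k\le\tfrac15W_k.
\end{equation}
Hence $W_{k+1}\le W_k/4$. It follows that $x^k$ converges to some $x^*\in\Omega$ and that $u^k\to\bar u$. Moreover,
\[
\nm{x^{k+1}-x^*}\le\tfrac43W_{k+1}\le\tfrac13W_k,\qquad\text{and so}\qquad \nm{x^k-x^*}\ge\tfrac23W_k.
\]
This proves part 1.

In part 2 we have $\eta_k\to0$. By \eqref{eq:W}, $\nm{x^{k+1}-x^*}\le\frac53C\eta_kW_k$. Together with Proposition \ref{prop:drift}, this gives
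\begin{equation}\label{eq:equiv}
\nm{x^k-x^*}=(1+o(1))W_k,\qquad d_k=(1+o(1))W_k.
\end{equation}
Fix $\kappa'\in(\kappa_*,\kappa)$. The iterates eventually stay in a region on which \eqref{eq:EB} holds with $\kappa'$. Theorem \ref{thm:global}(1) and the equality in \eqref{eq:beta} yield
\[
d_{k+1}\le(1+o(1))\sqrt{\frac{\kappa'}{\kappa}}\,\Big(\frac{\kappa}{\sigma_k}+\delta_k\sqrt{\frac{\kappa}{\sigma_k}}\Big)W_k.
\]
Since $\kappa'<\kappa$, both assertions follow from \eqref{eq:equiv}.
\end{proof}

\begin{remark}
In terms of the stopping test, it suffices that the duality gap be at most $t_kW_k^2$, where $t_k\to0$ arbitrarily slowly, however fast $\sigma_k$ tends to infinity. The parameters suggested in \cite{LYST} are $\sigma_k=3^{\lfloor k/2\rfloor}$ and $\delta_k=0.5/1.06^k$. For these, \eqref{eq:old} has order $1.06^{-k}$, while the factor in \eqref{eq:main} is $O(1.39^{-k})$. With the same $\sigma_k$, convergence remains superlinear for $\delta_k=1.3^k$.
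\end{remark}

\subsection{The linear convergence rate}

The next result also covers bounded parameters $\sigma_k$.

\begin{theorem}\label{thm:linear}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item For every $\sigma>0$,
\[
\limsup_{d(x)\downarrow0}\frac{d(P_\sigma(x))}{d(x)}=\frac{\kappa_*}{\kappa_*+\sigma}.
\]
\item Consider a run with $\inf_k\sigma_k>0$ and all $\delta_k\le1$. For every $\kappa>\kappa_*$, the estimate \eqref{eq:frate} holds with $s_k=\sigma_k/\kappa$ for all large $k$. If in addition $\delta_k\to0$ and $\sigma_k\to\sigma_\infty\in(0,\infty]$, then
\[
d_{k+1}\le\Big(\frac{\kappa_*}{\kappa_*+\sigma_\infty}+o(1)\Big)d_k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\kappa>\kappa_*$ and take $R$ from Proposition \ref{prop:local}(2). Let $P=P_\sigma(x)$ and $v=(x-P)/\sigma$, and let $z\in\Omega$ be nearest to $x$. Then
\[
d(x)^2=\nm{P-z}^2+2\sigma\ip{v}{P-z}_\M+\sigma^2\nm v^2.
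\]
All three terms are nonnegative, so $d(P)\le d(x)$ and $\nm v\le d(x)/\sigma$. Applying \eqref{eq:secant} and \eqref{eq:EB} at $P$, we find
\begin{equation}\label{eq:exact}
d(x)^2\ge(1+\sigma/\kappa)^2d(P)^2\qquad\text{whenever }d(x)\le R\min\{1,\sigma\}.
\end{equation}
Thus the upper limit $Q$ in part 1 is at most $\kappa_*/(\kappa_*+\sigma)$.

Conversely, take $Q'\in(Q,1)$. Let $v\in\partial_\M f(y)$ with $d(y)$ and $\nm v$ small. Since $y=P_\sigma(y+\sigma v)$, we have $d(y)\le Q'(d(y)+\sigma\nm v)$. So \eqref{eq:EB} holds near $\Omega$ with constant $\sigma Q'/(1-Q')$; for $\nm v$ bounded away from zero this is automatic. Letting $Q'\downarrow Q$ gives $\kappa_*\le\sigma Q/(1-Q)$, which completes part 1.

In part 2, Proposition \ref{prop:local}(1) and Theorem \ref{thm:global}(4) give $d_k\to0$. The first claim then follows from Proposition \ref{prop:local}(2) and Theorem \ref{thm:global}(3). For the second, \eqref{eq:split}, \eqref{eq:three} and \eqref{eq:exact} show that, for large $k$,
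\[
d_{k+1}\le d(P_{\sigma_k}(x^k))+\delta_kW_k\le\Big(\frac{\kappa}{\kappa+\sigma_k}+\frac{\delta_k}{\sqrt{1-\delta_k^2}}\Big)d_k.
\]
As $\kappa>\kappa_*$ is arbitrary, the claim follows.
\end{proof}

\section{Optimality of the conditions and the rates}\label{sec:lower}

\subsection{Necessity of the tolerance condition}

The threshold $\delta_k=o(\sqrt{\sigma_k})$ is exact on every linear or logistic exclusive lasso regression problem whose solution is nonzero. The proof rescales the exact dual solution and uses the homogeneity of \eqref{eq:el}.

\begin{theorem}\label{thm:necessary}
Let Assumption \ref{ass} hold with the regularizer \eqref{eq:el}, and suppose that $c=0$ and $0\notin\Omega$. Let $\sigma_k\to\infty$ and $\delta_k>0$. Then every run of Algorithm \ref{alg} converges Q-superlinearly if and only if $\delta_k^2/\sigma_k\to0$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}. For necessity we construct a convergent run such that, for some $c_1>0$ and all large $k$,
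\begin{equation}\label{eq:slow}
\nm{x^{k+1}-x^*}\ge c_1\min\{1,\delta_k/\sqrt{\sigma_k}\}\,\nm{x^k-x^*}>0.
\end{equation}

Write $q=\frac12\nu^2$, where $\nu$ is a norm with dual norm $\nu^\circ$. Then $\xi\in\partial q(x)$ implies $\nu^\circ(\xi)=\nu(x)$. So $\nu$ has the constant value $\bar\nu=\nu^\circ(\bar\xi)>0$ on $\Omega$. Choose $R\le1$ such that $\nu\ge\bar\nu/2$ on $U_R$.

We first construct one step. Suppose $0<d_k\le R$ and $\sigma:=\sigma_k\ge\bar\sigma$, where $\bar\sigma\ge1$ is a large constant. All constants below depend only on the model and $\tau$. Let $P=P_\sigma(x^k)$. For large $\bar\sigma$, Theorem \ref{thm:global}(2) and \eqref{eq:three}, both with $\delta=0$, give
\[
d(P)\le d_k/2,\qquad d_k/2\le\nm{x^k-P}\le d_k.
\]
The vector $\hat u=\nabla H_k(AP)$ is bounded, and $P=\Prox_{\sigma q}(x^k-\sigma A^T\hat u)$. For $|t|\le1/2$, put
\[
u_t=(1+t)\hat u,\qquad x_t=\Prox_{\sigma q}(x^k-\sigma A^Tu_t),\qquad \xi_t=-A^Tu_t+\frac{x^k-x_t}{\sigma}\in\partial q(x_t).
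\]
The map $\Prox_{\sigma q}$ is positively homogeneous and nonexpansive. Hence $\|x_t-(1+t)P\|\le|t|\|x^k\|$. It follows that $\nm{x_t-P}=O(|t|)$ and
\[
\|\xi_t-(1+t)\xi_0\|=\frac{\|(1+t)P-x_t-tx^k\|}{\sigma}=O(|t|/\sigma).
\]
Taking dual norms gives $\nu(x_t)=(1+t)\nu(P)+O(|t|/\sigma)$. Choose the sign of $t$ so that $t(\nu(P)-\bar\nu)\ge0$. For large $\bar\sigma$ we then have $|\nu(x_t)-\bar\nu|\ge\bar\nu|t|/4$. Since $\nu$ is Lipschitz, $d(x_t)\ge c_2|t|$ for some $c_2>0$.

Now take $u^{k+1}=u_t$ in \eqref{eq:gap}. We have
\[
\nabla\varphi_k(Ax_t)=\nabla H_k(Ax_t)-\nabla H_k(AP)-t\hat u=O(|t|).
\]
On the unit ball around $Ax_t$, the function $\varphi_k$ is strongly convex with a uniform modulus $\alpha>0$. For small $|t|$ the gradient above has norm less than $\alpha/2$, so the minimizer of $\varphi_k$ lies in this ball. The duality gap is therefore at most $\|\nabla\varphi_k(Ax_t)\|^2/(2\alpha)=O(t^2)$.

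Set $|t|=c_3\min\{1,\delta_k/\sqrt\sigma\}d_k$ with a small constant $c_3>0$. Then $\nm{x_t-P}\le d_k/4$, and the gap is at most $\delta_k^2(d_k/4)^2/(2\sigma)$. Thus $x^{k+1}=x_t$ satisfies
\begin{equation}\label{eq:onestep}
\tfrac14d_k\le W_k\le\tfrac54d_k,\qquad c_2c_3\min\{1,\delta_k/\sqrt{\sigma_k}\}\,d_k\le d_{k+1}\le\tfrac34d_k,
\end{equation}
and \eqref{eq:B} holds. Since $0<d_{k+1}\le R$, the construction can be repeated.

Finally, choose $k_0$ with $\sigma_k\ge\bar\sigma$ for $k\ge k_0$, and choose $x^{k_0}$ with $0<d_{k_0}\le R$. Define the earlier iterates backwards by $x^k\in x^{k+1}+\sigma_k\partial_\M f(x^{k+1})$. This is possible because $f$ is finite, and these steps are exact. Define the later iterates by the construction above. By \eqref{eq:onestep}, the run converges to some $x^*\in\Omega$ with $d_k\le\nm{x^k-x^*}\le5d_k$ for $k\ge k_0$. So \eqref{eq:slow} holds with $c_1=c_2c_3/5$.
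\end{proof}

\subsection{Sharpness of the constants}

Given $\kappa,\tau,N>0$, consider the exclusive lasso model
\begin{equation}\label{eq:example}
m=n=1,\quad A=N,\quad c=0,\quad h(y)=\frac{\tau y^2}{2\kappa},\quad p(x)=x^2,\quad\lambda=\frac1{2\kappa}.
\end{equation}
Here $f(x)=\nm x^2/(2\kappa)$. So \eqref{eq:EB} and \eqref{eq:PL} hold on $\R$ with equality, and $\kappa_*=\kappa$. Put $\chi=(1+1/(\tau N^2))^{1/2}$.

\begin{proposition}\label{prop:example}
For the model \eqref{eq:example} and arbitrary $\sigma_k>0$ and $\delta_k\ge0$, Algorithm \ref{alg} admits the step
\[
x^{k+1}=\rho(\sigma_k/\kappa,\delta_k/\chi)\,x^k.
\]
If $1<\delta_k/\chi<\sqrt{1+\sigma_k/\kappa}$, it also admits the step $x^{k+1}=-\hat\rho(\sigma_k/\kappa,\delta_k/\chi)\,x^k$.
\end{proposition}

\begin{proof}
Let $a^2=1+\sigma_k/\kappa$ and $x=x^{k+1}$. The update reads $x/\kappa+(x-x^k)/\sigma_k+Nu^{k+1}=0$, so every $x\in\R$ arises from some $u^{k+1}$. This equation also gives
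\[
N\varphi_k'(Nx)=(1+\tau N^2)\frac{a^2}{\sigma_k}\Big(x-\frac{x^k}{a^2}\Big).
\]
Since $\varphi_k''=\tau a^2/\sigma_k$, the gap \eqref{eq:gap} equals
\[
\frac{\varphi_k'(Nx)^2}{2\varphi_k''}=\frac{\chi^2a^2}{2\sigma_k}\nm{x-x^k/a^2}^2.
\]
Thus \eqref{eq:B} is equivalent to $a|x-x^k/a^2|\le(\delta_k/\chi)|x-x^k|$. Both steps satisfy this with equality.
\end{proof}

The ratio $\rho(\sigma_k/\kappa,\delta_k/\chi)$ tends to zero only if $\eta_k\to0$. So the two conditions in Theorem \ref{thm:main}(2) are necessary. When $\eta_k\to0$, the ratio equals
\[
(1+o(1))\Big(\frac\kappa{\sigma_k}+\frac{\delta_k}{\chi}\sqrt{\frac{\kappa}{\sigma_k}}\Big).
\]
Since $\chi\to1$ as $N\to\infty$, neither term in \eqref{eq:main} can be multiplied by a universal constant less than one.

The same limit shows that $\beta$, $\rho$ and $\hat\rho$ in Theorem \ref{thm:global} are optimal for every admissible pair $(s,\delta)$. Products of the factors in \eqref{eq:frate} are likewise optimal over any fixed number of steps. The best factor in Theorem \ref{thm:global}(2) is at least $\rho$, while $\mu\le\sqrt{1+1/s}\,\rho$ by \eqref{eq:identity}. Hence $\mu$ is asymptotically optimal as $s\to\infty$, uniformly in $\delta\in[0,1]$.

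\begin{remark}
Theorem \ref{thm:main} does not follow from the error bound alone. In \eqref{eq:example}, replace $h$ by zero and $p$ by the indicator function of $[-1,1]$. Then \eqref{eq:EB} holds trivially. For any $x^k,x^{k+1}\in[-1,1]$, the choice $u^{k+1}=(x^k-x^{k+1})/(\sigma_kN)$ has gap $\chi^2W_k^2/(2\sigma_k)$. So $x^k=(-1)^k$ is a run with $\delta_k\equiv\chi$, whatever the $\sigma_k$ are, and $\chi$ can be arbitrarily close to one.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On exclusive lasso models with a locally strongly convex loss, Q-superlinear convergence of the preconditioned PPA is guaranteed exactly when $\sigma_k\to\infty$ and $\delta_k^2/\sigma_k\to0$. We have found the optimal superlinear and asymptotic linear factors, and improved the global factor of \cite{LYST} under its own hypotheses. We have not determined the best global distance factor for moderate $\sigma_k/\kappa$. The estimates count outer iterations, and they do not bound the number of inner Newton steps.

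\end{document}
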